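# Ancilla-free symplectic quantum circuits: an exponential oracle lower bound that vanishes on squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact symplectic group $\mathbb{SP}(d/2)$, with $d=2^n$, is generated by nearest-neighbor gates on $n$ qubits. One may hope that this universality is efficient, so that any symplectic unitary with a short circuit also has a short circuit of symplectic gates. We show that, without ancillas, this fails exponentially relative to an oracle. After adding two bounded symplectic Hamiltonians to the generators, we construct a symplectic unitary that is a product of seven gates. Yet every ancilla-free symplectic circuit with bounded angles needs $\Omega((2^n/n)^{1/7})$ gates to approximate it to operator-norm error $1$, even if the circuit depends arbitrarily on the oracle. The cause is the homotopy group $\pi_4(\mathbb{SP})=\mathbb Z_2$ behind Witten's anomaly. We then prove that squaring always removes such a gap, with our oracle or with none. If an ancilla-free circuit of $m$ gates approximates a symplectic $S$ to error $\epsilon$, then $\mathrm{poly}(n,m,1/\epsilon)$ symplectic gates on the same qubits approximate $S^2$ to error $O(\epsilon)$. A similar polynomial bound holds for state preparation.

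## I. Introduction

A universality theorem says which evolutions a set of gates can reach, but not how long it takes to reach them. For the full unitary group the choice of local gates matters little, since universal sets simulate one another gate by gate. For a subgroup the situation is different. A circuit may leave the subgroup and return only at its last gate, and its individual gates then have no counterpart inside the subgroup.

García-Martín, Braccia and Cerezo [1] found nearest-neighbor generators for the compact symplectic group $\mathbb{SP}(d/2)$. They motivated this architecture by the simulation of symplectic dynamics and by the fact that the group can prepare any pure state. They also observed that even locally symplectic gates can lead out of the group. This suggests asking whether leaving the group provides a shortcut.

Later work has treated the synthesis of generic symplectic unitaries [2, 3] and the complexity of typical symplectic states [4]. Those targets are expensive for unrestricted circuits as well. Light cones give linear depth lower bounds for symplectic designs on a line [5], and symmetric gates can require linear depth to prepare states in symmetry-protected phases [6]. To our knowledge, neither a superpolynomial gap nor a general polynomial relation between symplectic and unrestricted gate counts was known without ancillas, even with oracles.

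In this work we determine how far the universality theorem of Ref. [1] can be made efficient by methods that tolerate an oracle. We first construct a seven-gate circuit, using two additional symplectic generators, whose product is symplectic but needs exponentially many symplectic gates on the same qubits (Theorem 1). The closest earlier argument is that of Gavorová, Seidel and Touati [7], who use topology to rule out a single circuit that works for a continuous family of oracles. Our circuit may be tailored to one fixed oracle, so continuity alone gives no bound. We combine it with an entropy argument.

We then show that the example cannot be strengthened in two natural directions. Squares of efficiently implementable symplectic unitaries have ancilla-free symplectic circuits of polynomial size, at inverse-polynomial error (Theorem 2). So do the output states of all polynomial-size ancilla-free circuits (Theorem 3). Neither statement needs an oracle, and both remain true with ours.

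## II. Preliminaries

Throughout, $n\ge4$, $d=2^n$, and $\|\cdot\|$ is the operator norm. As in Ref. [1], the symplectic form is $\Omega=iY_1$. We call a matrix $M$ *quaternionic* if $\Omega\overline M\Omega^{-1}=M$. Such matrices are closed under real linear combinations, products and adjoints. The group $\mathbb{SP}(d/2)$ consists of the unitary ones, and its algebra $\mathfrak{sp}(d/2)$ of the anti-Hermitian ones. For each Pauli string $P$, exactly one of $P$ and $iP$ is quaternionic. In the second case we say that $P$ is *symplectic*.

A *circuit* is a product of gates $e^{i\theta H}$ with $|\theta|\le\pi$. Here $H$ is a Pauli string of any weight, possibly the identity, or a member of a given set of *extra generators*. An extra generator must satisfy $iH\in\mathfrak{sp}(d/2)$ and $\|H\|\le1$. The extra generators form the oracle, and there may be none. A circuit is *symplectic* if all its Pauli strings are. Circuits act on exactly $n$ qubits unless we say otherwise.

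The architecture of Ref. [1] uses only
$$
\mathcal G=\{Y_i\}_{i=1}^n\cup\{X_iY_{i+1},Y_iX_{i+1}\}_{i=2}^{n-1}\cup\{X_1,Z_1Z_2\}.
$$
Lower bounds for our symplectic circuits apply to it directly. Upper bounds transfer by the following proposition.

**Proposition 1.** *A gate generated by a symplectic Pauli string is a product of $O(n)$ gates generated by elements of $\mathcal G$.*

Every matrix is uniquely of the form $U=U'+iU''$ with $U',U''$ quaternionic. The familiar encoding of complex circuits into real ones [8] then has a symplectic version.

**Proposition 2.** *If $U$ is a circuit of $m$ gates, then $\widehat U=\mathbb 1\otimes U'+iY\otimes U''$ is a symplectic circuit of $m$ gates, where the first factor is one additional qubit. If $U\in\mathbb{SP}(d/2)$, then $\widehat U=\mathbb 1\otimes U$.*

Both propositions are proved in Appendix A. The second shows that one borrowed qubit, in an arbitrary state, eliminates every shortcut. The question is therefore what happens within the group $\mathbb{SP}(d/2)$ itself.

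## III. Leaving the symplectic group can save exponentially many gates

Let $\Sigma$ be the boundary of the cylinder
$$
\{(a,v)\in\mathbb R\times\mathbb R^4:\ 0\le a\le1,\ |v|\le1\}.
$$
Topologically, $\Sigma$ is a four-sphere. For $w=(a,v)\in\Sigma$, define on the first two qubits
$$
h(v)=v_0Y_2+(v_1X_1+v_2Y_1+v_3Z_1)X_2,\qquad
\sigma(w)=e^{i\pi aZ_2/2}\,e^{i\pi h(v)/2}\,e^{i\pi aZ_2/2}.
$$
The four Pauli strings in $h$ are symplectic. They anticommute with each other and with $Z_2$, so
$$
\sigma(w)=\cos\tfrac{\pi|v|}2\,e^{i\pi aZ_2}+i\sin\tfrac{\pi|v|}2\,h(v/|v|).\tag{1}
$$
On $\Sigma$, either $e^{i\pi aZ_2}=\pm\mathbb 1$ or the cosine vanishes. Hence $\sigma(w)\in\mathbb{SP}(2)$, although $Z_2$ is not a symplectic Pauli string.

We use the basis states $z$ of qubits $3,\dots,n$ as labels. A *table* $x$ assigns a point $x_z=(a_z,v_z)\in\Sigma$ to each label. It defines two extra generators and a target,
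$$
H_1=\sum_z a_zY_2\otimes|z\rangle\langle z|,\qquad
H_2=\sum_z h(v_z)\otimes|z\rangle\langle z|,\qquad
S(x)=\sum_z\sigma(x_z)\otimes|z\rangle\langle z|.
$$
The target is symplectic. With $g=e^{-i\pi X_2/4}$, which conjugates $Y_2$ to $Z_2$, it has the seven-gate circuit
$$
S(x)=g\,e^{i\pi H_1/2}\,g^\dagger\;e^{i\pi H_2/2}\;g\,e^{i\pi H_1/2}\,g^\dagger .\tag{2}
$$
Our main result, proved in Appendix B, is that the four non-symplectic gates in Eq. (2) are exponentially costly to avoid.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some table $x$ has the following property. Every symplectic circuit $W$ on $n$ qubits, with extra generators $H_1,H_2$ and at most $c(d/n)^{1/7}$ gates, satisfies*
$$
\|W-e^{i\alpha}S(x)\|>1\qquad\text{for all }\alpha\in\mathbb R .
$$

Let us explain the mechanism. The map $\sigma$ represents the non-trivial element of $\pi_4(\mathbb{SP})=\mathbb Z_2$. This class causes Witten's anomaly [9], and it becomes trivial in a larger unitary group [10]. By contrast, a symplectic circuit is a null-homotopic function of any table entry, since its angles can be shrunk to zero. Each circuit therefore fails for some value of each entry. We show that these failures survive many changes to the other entries. Consequently, a short circuit works for so few tables that all short circuits together cannot cover them.

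Theorem 1 has two immediate implications. First, no compiler into the architecture of Ref. [1] can have polynomial overhead, use no ancillas, and accept arbitrary symplectic Hamiltonians as black boxes. Second, by Proposition 2, one borrowed qubit reduces the symplectic cost of $S(x)$ from exponential to seven.

## IV. Squares and states have short symplectic circuits

The homotopy class above has order two, and the example reflects this. Put $\kappa(a)=e^{i\pi aZ_1/2}e^{-i\pi aZ_1Z_2/2}$, so that $\kappa(1)=Z_2$. Checking the cases $a=0$, $a=1$ and $|v|=1$ gives
$$
\sigma(w)^2=\kappa(a)\,e^{i\pi h(v)}\,\kappa(a)^\dagger .
$$
Since $Z_1$ and $Z_1Z_2$ are conjugate to $Y_2$ in $\mathbb{SP}(2)$, the square $S(x)^2$ has a symplectic circuit of constant size.

One might expect that another example could survive squaring. The next theorem, proved in Appendices C and D, rules this out. In this section all implied constants are absolute, $m\ge1$ and $0<\epsilon<1/2$.

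**Theorem 2.** *Suppose that every extra generator, if there are any, anticommutes with $Z_2$. Let $U$ be a circuit of $m$ gates, and let $S\in\mathbb{SP}(d/2)$ satisfy $\|U-S\|\le\epsilon$. Then some symplectic circuit $W$ on the same $n$ qubits, with $(mn/\epsilon)^{O(1)}$ gates, satisfies $\|W-S^2\|=O(\epsilon)$.*

The generators $H_1,H_2$ meet the hypothesis, so Theorems 1 and 2 hold in the same model. Taking no extra generators and using Proposition 1, we obtain a guarantee for symplectic dynamics.

**Corollary 1.** *Let $iH\in\mathfrak{sp}(d/2)$. If a product of $m$ Pauli rotations on $n$ qubits is within $\epsilon$ of $e^{itH/2}$, then a product of $(mn/\epsilon)^{O(1)}$ gates generated by $\mathcal G$ is within $O(\epsilon)$ of $e^{itH}$.*

Finally, the ability of the symplectic group to prepare any pure state is also efficient, as we prove in Appendix E.

**Theorem 3.** *Suppose that every extra generator, if there are any, anticommutes with $Z_2$. For any circuit $U$ of $m$ gates, symplectic or not, some symplectic circuit $W$ on the same $n$ qubits, with $(mn/\epsilon)^{O(1)}$ gates, satisfies $\|(W-U)|0\rangle^{\otimes n}\|\le\epsilon$.*

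## V. Conclusions

Relative to two extra generators, ancilla-free symplectic circuits can be exponentially longer than unrestricted circuits for the same symplectic unitary. In that model the gap is at most polynomial if one asks instead for the square of the target, or for its action on $|0\rangle^{\otimes n}$. It disappears entirely if one qubit can be borrowed.

We do not prove a superpolynomial separation without an oracle. Theorem 2 restricts what such a separation could look like: the hard unitary would be a square root of an easy one, and would have no efficiently implementable symplectic square root of its own. Our upper bounds have large exponents, and we leave open whether their dependence on $1/\epsilon$ can be made polylogarithmic.

## References

[1] D. García-Martín, P. Braccia and M. Cerezo, *Architectures and random properties of symplectic quantum circuits*, arXiv:2405.10264.

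[2] D. Wierichs, M. West, R. T. Forestano, M. Cerezo and N. Killoran, *Recursive Cartan decompositions for unitary synthesis*, arXiv:2503.19014.

[3] D. Wierichs, K. Kottmann and N. Killoran, *Unitary synthesis with optimal brick wall circuits*, arXiv:2511.16736.

[4] O. Shaya, Z. Holmes, C. Hirche and A. Angrisani, *On the complexity of quantum states and circuits from the orthogonal and symplectic groups*, arXiv:2509.07573.

[5] M. West, D. García-Martín, N. L. Diaz, M. Cerezo and M. Larocca, *No-go theorems for sublinear-depth group designs*, arXiv:2506.16005.

[6] Y. Huang and X. Chen, Phys. Rev. B **91**, 195143 (2015).

[7] Z. Gavorová, M. Seidel and Y. Touati, *Topological obstructions to quantum computation with unitary oracles*, arXiv:2011.10031.

[8] T. Rudolph and L. Grover, *A 2 rebit gate universal for quantum computing*, arXiv:quant-ph/0210187.

[9] E. Witten, Phys. Lett. B **117**, 324 (1982).

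[10] S. Elitzur and V. P. Nair, Nucl. Phys. B **243**, 205 (1984).

[11] A. Hatcher, *Algebraic Topology* (Cambridge University Press, 2002), Chapter 4.

[12] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[13] M. Ben-Or and R. Cleve, SIAM J. Comput. **21**, 54 (1992).

[14] F. Vasconcelos and A. Gilyén, *Methods for reducing ancilla-overhead in block encodings*, arXiv:2507.07900.

[15] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Phys. Rev. A **98**, 032309 (2018).

[16] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Theorem 1.3.

[17] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[18] A. Belovs, S. Jeffery and D. Yolcu, *Taming quantum time complexity*, arXiv:2311.15873.

## Appendix A: Proof of Propositions 1 and 2

*Proof of Proposition 1.* By Theorem 1 of Ref. [1] and its proof, the elements of $\mathcal G$ on qubits $1,2$ generate $\mathbb{SP}(2)$. Those on any three consecutive qubits among $2,\dots,n$ generate $\mathbb{SO}(8)$, which contains $O\otimes\mathbb 1_2$ for every $O\in\mathbb O(4)$.

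A non-identity two-qubit Pauli string is $\mathbb O(4)$-conjugate to $Z\otimes\mathbb 1$ if it is symmetric, and to $Y\otimes\mathbb 1$ otherwise. Sweeping from the right with such conjugations moves the support of a symplectic string onto qubits $1,2$. The result is $\mathbb{SP}(2)$-conjugate to $X_1$, because the spectrum determines conjugacy in $\mathfrak{sp}(2)$. Up to translation, only finitely many conjugating gates occur, so each costs $O(1)$. ∎

*Proof of Proposition 2.* The map $M\mapsto\widehat M$ is a homomorphism of real algebras, since $(iY)^2=-\mathbb 1$. It sends a quaternionic $iH$ to $\mathbb 1\otimes iH$. If a Pauli string $P$ is not symplectic, it sends $iP$ to the quaternionic matrix $iY\otimes P$. Thus each gate maps to one symplectic gate. If $U$ is symplectic, then $U''=0$. ∎

## Appendix B: Proof of Theorem 1

We first identify the homotopy class of $\sigma$.

**Lemma 1.** *For every $k\ge2$, the map $\sigma\oplus\mathbb 1:\Sigma\to\mathbb{SP}(k)$ is not null-homotopic.*

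*Proof.* Let $q=(v_0+i(v_1X+v_2Y+v_3Z))/|v|\in\mathbb{SP}(1)=S^3$. Set $\theta=\pi|v|/2$ on the face $a=0$, $\theta=\pi/2$ on the side $|v|=1$, and $\theta=\pi-\pi|v|/2$ on the face $a=1$. The map $w\mapsto(\theta,q)$ collapses the side to an equator, and is a homotopy equivalence onto the suspension $S^4$ of $S^3$. In blocks indexed by qubit 2, Eq. (1) reads
$$
\sigma=\begin{pmatrix}\cos\theta& q\sin\theta\\-q^\dagger\sin\theta&\cos\theta\end{pmatrix}
=D_q\,e^{i\theta Y_2}D_q^\dagger,\qquad D_q=\mathrm{diag}(q,\mathbb 1).
$$

For $\theta\in[0,\pi]$, the paths $e^{i\theta Y_2}$ and $e^{i\theta Z_1}$ both join $\mathbb 1$ to $-\mathbb 1$. Since $\mathbb{SP}(2)$ is simply connected, they are homotopic with fixed endpoints. The endpoints are central, so conjugating this homotopy by $D_q$ gives a homotopy of maps on $S^4$. It ends at $\mathrm{diag}(qe^{i\theta Z}q^\dagger,e^{i\theta Z})$.

The second entry deforms to $\mathbb 1$ by scaling its angle. The first entry, $\cos\theta+i\sin\theta\,qZq^\dagger$, is the suspension of the Hopf map $q\mapsto qZq^\dagger$. It therefore generates $\pi_4(S^3)=\mathbb Z_2$ [11]. Finally, the fibrations $\mathbb{SP}(j)\to\mathbb{SP}(j+1)\to S^{4j+3}$ show that $\mathbb{SP}(1)\to\mathbb{SP}(k)$ induces an isomorphism on $\pi_4$. ∎

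*Proof of Theorem 1.* Let $s=\lfloor c(d/n)^{1/7}\rfloor$, and let $L=d/4$ be the number of labels. Choose a set $\Gamma\subset\Sigma$ of size $O(s^4)$ that comes within $1/(100s)$ of every point. We show that a uniformly random table in $\Gamma^L$ has the stated property with high probability.

*Step 1: finitely many circuits suffice.* Suppose that $W$ is symplectic and $\|W-e^{i\alpha}S\|\le1$. Every eigenvalue $\lambda$ of $S^\dagger W$ then obeys $\mathrm{Re}(\lambda e^{-i\alpha})\ge1/2$. As $S^\dagger W$ is quaternionic, $\bar\lambda$ is also an eigenvalue. Averaging the two inequalities gives $\cos\alpha\,\mathrm{Re}\,\lambda\ge1/2$. Hence $\|\pm W-S\|\le1$, with the sign of $\cos\alpha$.

Define a *template* to be a sign together with a list of $s$ generator names and $s$ angles in $[-\pi,\pi]\cap\frac1{10s}\mathbb Z$. A template defines a symplectic matrix $W(x)$ for every table $x$, and there are $e^{O(ns)}$ templates. Pad a given circuit to length $s$ and round its angles toward zero. This changes it by at most $0.1$. Thus every table in $\Gamma^L$ that violates the theorem belongs, for some template, to
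$$
\mathcal A=\{x\in\Gamma^L:\|\Delta(x)-\mathbb 1\|\le1.1\},\qquad \Delta(x)=S(x)^\dagger W(x).
$$
We fix a template and bound $|\mathcal A|$.

*Step 2: each entry has a failing value.* Fix a table $x$ and a label $z$, and let $x^w$ be the table with entry $z$ replaced by $w\in\Sigma$. The map $w\mapsto W(x^w)$ is null-homotopic in $\mathbb{SP}(d/2)$, by scaling all angles to zero. The map $w\mapsto S(x^w)$ is a constant matrix times $\sigma\oplus\mathbb 1$, so it is not null-homotopic by Lemma 1.

If $\Delta(x^w)$ never had the eigenvalue $-1$, its principal logarithm would be a continuous map into $\mathfrak{sp}(d/2)$. Then $S(x^w)e^{t\log\Delta(x^w)}$ would be a homotopy between the two maps. So $-1$ is an eigenvalue for some $w$.

Moving $w$ by a distance $\delta$ changes each gate by at most $\pi\delta$, and $S$ by at most $3\pi\delta/2$. It therefore changes $\Delta$ by at most $8s\delta$. We can thus choose $y\in\Gamma$ and a unit vector $\psi$, depending only on $(x,z)$, with
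$$
\|(\Delta(x^y)-\mathbb 1)\psi\|\ge1.9.\tag{3}
$$

*Step 3: the failure is robust.* Here we use the hybrid argument of Ref. [12]. The matrix $\Delta$ is a product of $s+1$ unitary factors. Each factor is either independent of the table, or block diagonal in the label with each block depending only on its own entry. Let $\psi_l$ be the state just before factor $l$ when $\Delta(x^y)$ acts on $\psi$. If $x'$ differs from $x^y$ only on a set of labels $R$, telescoping gives
$$
\|(\Delta(x')-\Delta(x^y))\psi\|\le2\sum_{l=1}^{s+1}\|\Pi_R\psi_l\|,\tag{4}
$$
where $\Pi_R$ projects onto those labels.

Put $r=\lfloor L/(25(s+1)^2)\rfloor$, which is positive for large $n$. Let $R$ be a uniformly random set of $r-1$ labels other than $z$. Then $\mathbb E\|\Pi_R\psi_l\|^2\le r/L$, so the right side of Eq. (4) has mean at most $0.4$. With probability at least $1/2$ it is below $0.8$. In that event Eq. (3) implies:

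$(\ast)$ No table in $\mathcal A$ both agrees with $x$ outside $R\cup\{z\}$ and has the value $y$ at $z$.

*Step 4: entropy.* Suppose that $\mathcal A$ is non-empty. Draw $x$ uniformly from $\mathcal A$, and independently draw $z$ uniformly and $R$ as above. Condition on $z$, on $R$, and on the $L-r$ entries outside $R\cup\{z\}$. By $(\ast)$, with probability at least $1/2$ some value of $x_z$ is then impossible. Since $\ln(|\Gamma|-1)\le\ln|\Gamma|-1/|\Gamma|$, the conditional entropy of $x_z$ is at most
$$
\ln|\Gamma|-\frac1{2|\Gamma|}.
$$

Now reveal the entries of $x$ in a uniformly random order. This bound applies to each of the last $r$ entries conditioned on the first $L-r$, and further conditioning cannot increase entropy. The chain rule yields
$$
\ln|\mathcal A|\le L\ln|\Gamma|-\frac r{2|\Gamma|}.
$$

Summing over templates, the fraction of tables that violate the theorem is at most $\exp(c_1ns-c_2d/s^6)$, with absolute constants $c_1,c_2>0$. We have $ns\le c^7d/s^6$. For small enough $c$ the fraction is therefore at most $\exp(-c_2d/(2s^6))<1$. ∎

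## Appendix C: Matrix arithmetic without ancillas

In this appendix we store matrices as blocks of symplectic Hamiltonians and multiply them by commutators, following the idea of Ben-Or and Cleve [13]. A related problem is the reduction of ancillas in products of block encodings [14]. The main difficulty is to lose only a constant factor per operation, uniformly in the accuracy. We achieve this with an exact series in which each term corrects the error of the preceding ones. From now on, all extra generators anticommute with $Z_2$.

We regard qubits $2,3$ as an index register with basis $|0\rangle,\dots,|3\rangle$. Let $\mathcal Q$ be the algebra of quaternionic matrices on the remaining qubits. A *unit* is an element of $\mathcal Q$ of the form $P$ or $iP$, with $P$ a Pauli string. For $a\neq b$ and $M\in\mathcal Q$, put
$$
E_{ab}(M)=|a\rangle\langle b|\otimes M-|b\rangle\langle a|\otimes M^\dagger\in\mathfrak{sp}(d/2).
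$$

An *atom* is a matrix $A=\pm W(iH)W^\dagger$, where $W$ is a symplectic circuit and $H$ is a symplectic Pauli string or an extra generator. In the first case we call it a *Pauli atom*. Its *cost* is $2|W|+1$, where $|W|$ counts gates. This many gates implement $e^{\tau A}$ for $|\tau|\le\pi$. We write $\langle A\rangle$ for the block $A_{01}$. A finite real combination $\sum c_iA_i$ or $\sum c_i\langle A_i\rangle$ has *weight* $\sum|c_i|$, and its cost is the sum of the costs of the $A_i$.

We use three elementary facts.

**(F1)** Every off-diagonal block of an atom $A$ equals $\langle OAO^T\rangle$ for a permutation $O$ of the index register. Moreover, $E_{ab}(\langle A\rangle)$ is an average of 16 atoms $\pm OAO^T$, with $O$ a signed permutation. Indeed, move the block to position $ab$, and then average the conjugations by $\mathrm{diag}(\xi)$, $\xi\in\{\pm1\}^4$, with sign $\xi_a\xi_b$. Each $O$ costs $O(1)$ gates, as in Appendix A.

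**(F2)** Pauli atoms square to $-\mathbb 1$, so they obey the parameter-shift identity [15]
$$
[A,A']=e^{\pi A/4}A'e^{-\pi A/4}-e^{-\pi A/4}A'e^{\pi A/4}.
$$
Both terms are Pauli atoms of cost $2\,\mathrm{cost}(A)+\mathrm{cost}(A')$.

**(F3)** Anti-Hermitian matrices satisfy the Trotter bound $\|e^{\sum G_i}-\prod e^{G_i}\|\le\frac12(\sum\|G_i\|)^2$.

Let $\omega_k=2^{-k}(k+1)^{-2}$. These numbers satisfy
$$
\omega_k/8\le\omega_{k+1}\le\omega_k/2,\qquad \sum_{a+b=k}\omega_a\omega_b\le16\,\omega_k.
$$
For $T\ge1$, we say that $M\in\mathcal Q$ is *$T$-available* if $\|M\|\le1$ and
$$
M=32\sum_{k\ge0}\omega_k\langle A_k\rangle,\qquad A_k\text{ a Pauli atom of cost at most }TB^k .
$$
The absolute constant $B$ is fixed in the next lemma.

**Lemma 2.** *Let $\Lambda=10^5$. There are constants $B,C$ with the following property. Suppose that $\|M\|\le1$ and $M=\sum_{k\ge0}M_k$, where $M_k$ is a combination of blocks $\langle A\rangle$ with weight at most $\Lambda\omega_k$ and cost at most $TB^k$. Then $M$ is $CT$-available.*

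*Proof.* We choose $A_0,A_1,\dots$ so that the residual $R_k=M-32\sum_{a<k}\omega_a\langle A_a\rangle$ has norm at most $\omega_k$. This holds for $k=0$. Given $R_k$, set
$$
G=\frac{E_{02}(R_k)}{32\omega_k},\qquad J=-iY_2X_3.
$$
Then $\|G\|\le1/32$, $\langle J\rangle=0$ and $\langle[G,J]\rangle=R_k/(32\omega_k)$. Also,
$$
\|e^GJe^{-G}-J-[G,J]\|\le2\|G\|^2\le2^{-9}.
$$
Suppose that a symplectic circuit satisfies $\|W-e^G\|\le2^{-10}$. Taking $A_k=WJW^\dagger$ then gives $\|R_{k+1}\|\le32\omega_k\cdot2^{-8}\le\omega_{k+1}$, as required.

To construct $W$, write $G=\sum_aG_a$, where
$$
G_a=\frac{E_{02}\big(M_a-32\omega_a\langle A_a\rangle\big)}{32\omega_k}
$$
and the term with $A_a$ is present only for $a<k$. By (F1), $G_a$ is a combination of atoms of weight at most $w_a=\Lambda\omega_a/\omega_k$. Its cost is $O(TB^a+t_a)$, where $t_a=\mathrm{cost}(A_a)$ is again present only for $a<k$.

Fix a constant integer $\ell$ with $\Lambda2^{-\ell}\le2^{-11}$, and let $K=k+\ell$. Dropping the terms with $a>K$ changes $e^G$ by at most $2^{-11}$. For $a\le K$, bounding a partial sum by $\|G\|$ plus the tail gives
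$$
\Big\|\sum_{b<a}G_b\Big\|+w_a\le1+3w_a\le\nu_a:=4\Lambda\,8^{K-a}.
$$

Put $r=2^{15}\Lambda^2$ and $\tau_a=128^{a-K}/r$. Writing $G_a=\sum_ic_iA^{(i)}$, define
$$
W_{-1}=\mathbb 1,\qquad W_a=W_{a-1}^{128}\prod_ie^{\tau_ac_iA^{(i)}},\qquad W=W_K^{\,r}.
$$
By (F3), the errors $e_a=\|W_a-\exp(\tau_a\sum_{b\le a}G_b)\|$ satisfy $e_a\le128e_{a-1}+\tau_a^2\nu_a^2/2$. Thus
$$
re_K\le\sum_{a\le K}\tau_a\nu_a^2/2\le16\Lambda^2/r=2^{-11},
$$
and $W$ is accurate enough.

The atoms of $G_a$ are each used $r\,128^{K-a}$ times. Therefore
$$
t_k\le C_1\Big(\sum_{a\le k+\ell}128^{k-a}TB^a+\sum_{a<k}128^{k-a}t_a\Big),
$$
where $C_1\ge1$ does not depend on $B$. Choose $B=512C_1$ and $C=4C_1(B/128)^\ell$. If $t_a\le CTB^a$ for $a<k$, each of the two sums contributes at most $CTB^k/2$. This closes the induction. ∎

A matrix with at most $8\times8$ blocks in $\mathcal Q$ will be called $T$-available if it has norm at most $1$ and all its blocks are $T$-available.

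**Lemma 3.** *The following closure properties hold.*

*(a) Units, and $iH$ for an extra generator $H$, are $O(1)$-available.*

*(b) If $M,M'$ are $T$-available, then $M^\dagger$ and $MM'$ are $O(T)$-available. So is $\alpha M+\beta M'$, for real $|\alpha|,|\beta|\le2$, provided its norm is at most $1$.*

*(c) A product of $m$ matrices that are $T$-available is $O(T)\,m^{O(1)}$-available.*

*(d) Let $M$ be $T$-available. If $\|M\|\le\gamma$ for a fixed $\gamma\in[1/2,1)$, then $(1-\gamma)(\mathbb 1-M)^{-1}$ is $O(T)$-available. If $M$ is anti-Hermitian and $|\theta|\le\pi$, then $e^{\theta M}$ is $O(T)$-available.*

*Proof.* (a) A Hermitian unit $Q$ equals $\langle iY_3\otimes Q\rangle$, and an anti-Hermitian one equals $\langle X_3\otimes Q\rangle$. An extra generator has zero diagonal blocks, and (F1) handles the others. Now apply Lemma 2 with a single term.

(b) Consider first single blocks. Adjoints and sums follow from (F1) and Lemma 2, since $\langle A\rangle^\dagger=-A_{10}$. For products, use
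$$
[E_{02}(M),E_{21}(M')]=E_{01}(MM').
$$
With (F1) and (F2), this writes $\langle A\rangle\langle A'\rangle$ as a combination of weight $2$ and cost $O(\mathrm{cost}(A)+\mathrm{cost}(A'))$. Multiply the two series and collect the terms with indices $a+b=k$. They have weight at most $2\cdot32^2\cdot16\,\omega_k\le\Lambda\omega_k$ and cost $O(TB^k)$, so Lemma 2 applies. For block matrices, each partial sum of $\sum_lM_{il}M'_{lj}$ is a block of a contraction, and hence has norm at most $1$.

(c) Multiply along a balanced binary tree.

(d) Suppose that $N_j$ is $T(j+1)^p$-available for all $j\ge0$, with $p$ fixed. We claim that $(1-\gamma)\sum_j\gamma^jN_j$ is $O(T)$-available. Choose $j_0$ with $\gamma^{j_0}\le1/16$, and place term $a$ of the series for $N_j$ in group $k=a+\lfloor j/j_0\rfloor$. This group has weight and cost at most
$$
32\sum_{b\le k}16^{-b}\omega_{k-b}\le64\omega_k,\qquad
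\sum_{b\le k}j_0T\,(j_0(b+1))^pB^{k-b}=O(TB^k),
$$
respectively. Lemma 2 proves the claim.

For the resolvent take $N_j=(M/\gamma)^j$, using (b) and (c). For the exponential take $\gamma=1/2$ and $N_j=2^{-10}(2\theta M)^j/j!$, and then double the result eleven times. ∎

More generally, a fixed expression in these operations with bounded real coefficients is $O(T)$-available whenever its value has norm at most $1$. One scales it down by a fixed power of two, evaluates it, and doubles back. In particular, every symplectic circuit of $m$ gates on $n$ or $n+1$ qubits is $O(m^{O(1)})$-available, because the blocks of $iP$, for a symplectic Pauli string $P$, are zero or signed units.

**Lemma 4.** *Let $G\in\mathfrak{sp}(d/2)$ be $T$-available, $|\tau|\le2$ and $0<\delta<1/2$. Then $e^{\tau G}$ is within $\delta$ of a symplectic circuit with $T(n/\delta)^{O(1)}$ gates.*

*Proof.* Truncate each series after $O(\log(1/\delta))$ terms. For an $O(T)$-available $M$, (F1) then puts $E_{ab}(M)$ within $\delta$ of a combination of Pauli atoms of weight $O(1)$ and cost $T\delta^{-O(1)}$. This handles the off-diagonal blocks of $G$.

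Let $M=G_{aa}$ and $b\ne a$. For any unit $Q$,
$$
\tfrac12[E_{ab}(MQ),E_{ba}(Q^\dagger)]=|a\rangle\langle a|\otimes M-|b\rangle\langle b|\otimes Q^\dagger MQ.\tag{5}
$$
The matrix $M$ is quaternionic and anti-Hermitian, so it is traceless. Hence $Q^\dagger MQ$ has mean zero for a uniformly random unit. By the matrix Hoeffding inequality [16], the average of $\ell$ independent samples has norm above $\delta$ with probability at most $2d\,e^{-\ell\delta^2/8}$. Some list of $O(n/\delta^2)$ units therefore has an average of norm at most $\delta$.

Average Eq. (5) over this list and use (F2). Altogether, $G$ is within $O(\delta)$ of a combination of atoms of weight $O(1)$ and cost $T(n/\delta)^{O(1)}$. Apply (F3) with $O(1/\delta)$ time steps, and rescale $\delta$ by a constant. ∎

## Appendix D: Proof of Theorem 2

We will join the identity to $S^2\oplus\mathbb 1$ in a symplectic group of twice the matrix size, and then remove the additional blocks one at a time. The removal needs the following general-position statement.

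**Lemma 5.** *There is a constant $\gamma_0<1$ such that the following holds for large $d$. Given at most $d^2$ contractions $u:\mathbb C^d\to\mathbb C^{d/4}$, some symplectic circuit $R$ with $n^{O(1)}$ gates satisfies $\|uRP\|\le\gamma_0$ for all of them. Here $P$ projects the index register onto $|3\rangle$.*

*Proof.* We take $R=|0\rangle\langle0|_1\otimes V+|1\rangle\langle1|_1\otimes\overline V$, where $V$ is a circuit of Pauli rotations in dimension $D=d/2$. Each gate $e^{i\theta P'}$ of $V$ becomes one symplectic gate of $R$, generated by $Z_1P'$ if $P'$ is symmetric and by $P'$ otherwise.

The range of $u^\dagger$ lies in $|0\rangle\mathcal F_0\oplus|1\rangle\mathcal F_1$ for some subspaces $\mathcal F_0,\mathcal F_1$ of dimension $D/2$. It thus suffices to obtain $\|\Pi VP\|\le\gamma_0$ for at most $2d^2$ given projectors $\Pi$ of rank $D/2$, namely those onto the spaces $\mathcal F_0$ and $\overline{\mathcal F_1}$. On $\mathbb C^D$, the projector $P$ has rank $D/4$.

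First let $V$ be Haar random, and put $\eta=1/192$. For a fixed unit vector $\phi$, the variable $\|(\mathbb 1-\Pi)V\phi\|^2$ has the $\mathrm{Beta}(D/2,D/2)$ distribution. It is at most $4\eta^2$ with probability at most $2^D(4\eta^2)^{D/2}$. The unit sphere in the range of $P$ has an $\eta$-net of size at most $(3/\eta)^{D/2}$. A union bound shows that $\|\Pi VP\|^2\le1-\eta^2$, except with probability $(48\eta)^{D/2}=2^{-D}$. Consequently, $f=\mathrm{Tr}[(\Pi VPV^\dagger)^p]$ has mean at most $D((1-\eta^2)^p+2^{-D})$.

By Ref. [17], a local random circuit with $\mathrm{poly}(n,p,\log(1/\delta))$ two-qubit gates reproduces the $p$-fold Haar twirl to diamond-norm error $\delta$. Each two-qubit gate is a product of $O(1)$ Pauli rotations. Taking $\delta=(2D)^{-p}$ changes the mean of $f$ by at most $\delta D^p=2^{-p}$. For $p\le D$, the mean over circuits is therefore at most $3D(1-\eta^2)^p$.

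Since $f\ge\|\Pi VP\|^{2p}$, Markov's inequality gives
$$
\Pr\big[\|\Pi VP\|^2>1-\eta^2/2\big]\le3De^{-p\eta^2/2}.
$$
For some $p=O(n)$ this is below $1/(2d^2)$, and a union bound finishes the proof. ∎

*Proof of Theorem 2.* We may assume that $d$ is large and $m<d$. Otherwise, write $S^2=e^G$ with $G\in\mathfrak{sp}(d/2)$ and $\|G\|\le\pi$, expand $G$ in symplectic Pauli strings, and apply (F3). This uses $(d/\epsilon)^{O(1)}$ gates, which is enough.

Call a path $(V_t)_{0\le t\le1}$ of unitary $K\times K$ matrices over $\mathcal Q$ *good* if:

- $V_0=\mathbb 1$ and $\|V_1-S^2\oplus\mathbb 1\|=O(\epsilon)$, with $S^2$ occupying the first four block rows and columns;
- the path is $O(m)$-Lipschitz;
- every $V_t$ is $(mn)^{O(1)}$-available.

*Step 1: a good path for $K=8$.* Let $\widehat U_t$ be the circuit of Proposition 2 with all angles multiplied by $t$, and put
$$
\Theta(M)=\begin{pmatrix}0&M\\-M^\dagger&0\end{pmatrix},\qquad
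V_t=\widehat U_t\,e^{\pi t\,\Theta(U')/2}\,e^{-\pi t\,\Theta(\mathbb 1)/2}.
$$
This path is $O(m)$-Lipschitz. It is available by Lemma 3, since $U'$ is a submatrix of $\widehat U$. If $U=S$, then $V_1=(S\oplus S)(S\oplus S^\dagger)=S^2\oplus\mathbb 1$. In general $\|U'-S\|\le\epsilon$ and $\|U''\|\le\epsilon$, so the endpoint is correct up to $O(\epsilon)$.

*Step 2: from $K$ to $K-1$, for $K\ge5$.* Split off the last block row and column of a unitary $V$, and define
$$
V=\begin{pmatrix}V^{11}&V^{12}\\V^{21}&V^{22}\end{pmatrix},\qquad
\Phi(V)=V^{11}+V^{12}(\mathbb 1-V^{22})^{-1}V^{21}
$$
whenever $\|V^{22}\|<1$. This is the standard feedback formula, used for instance in Ref. [18]. The matrix $\Phi(V)$ is quaternionic. It is also unitary, because $\chi=(\mathbb 1-V^{22})^{-1}V^{21}\phi$ satisfies $V(\phi,\chi)=(\Phi(V)\phi,\chi)$. For fixed $\gamma<1$, the resolvent identity shows that $\Phi$ is $O(1)$-Lipschitz on $\{\|V^{22}\|\le\gamma\}$.

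Given a good path, let $u_t$ consist of the last four blocks in the last block row of $V_t$. Apply Lemma 5 to the $u_t$ on a sufficiently fine grid of $O(m)$ times, and let $R$ act on the last four blocks. Then $\|(V_tR)^{22}\|\le\gamma=(1+\gamma_0)/2$ for every $t$. Define
$$
V'_t=\Phi(V_tR)\,\Phi(R)^\dagger .
$$
This path starts at $\mathbb 1$, is $O(m)$-Lipschitz, and is available by Lemma 3. Since $K\ge5$, left multiplication by $S^2\oplus\mathbb 1$ leaves the last block row unchanged. Therefore $\Phi((S^2\oplus\mathbb 1)R)=(S^2\oplus\mathbb 1)\Phi(R)$, and the new path is good.

*Step 3: the circuit.* Four applications of Step 2 give a good path in $\mathbb{SP}(d/2)$ itself. Take $r$ to be a sufficiently large constant times $\lceil m^2/\epsilon\rceil$, and set
$$
F_j=V_{j/r}V_{(j-1)/r}^\dagger,\qquad G_j=\tfrac12(F_j-F_j^\dagger).
$$
Each $G_j$ lies in $\mathfrak{sp}(d/2)$ and is $(mn)^{O(1)}$-available. Since $\|F_j-\mathbb 1\|=O(m/r)$, we have $\|e^{G_j}-F_j\|=O(m^2/r^2)$. Implement each $e^{G_j}$ to error $\epsilon/r$ by Lemma 4. The product has $(mn/\epsilon)^{O(1)}$ gates and is within $O(\epsilon)$ of $F_r\cdots F_1=V_1$, hence of $S^2$. ∎

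## Appendix E: Proof of Theorem 3

*Proof.* Write $|\mathbf 0\rangle=|0\rangle^{\otimes n}$ and $\psi=U|\mathbf 0\rangle$. Let $\Pi=\prod_{j\ge2}(\mathbb 1+Z_j)/2$. Choose $\alpha\in[0,\pi/2]$ and $q\in\mathbb{SP}(1)$, acting on qubit 1, such that $\Pi\psi=\cos\alpha\,\chi$ with $\chi=q|\mathbf 0\rangle$. If $\alpha=0$, then $q$ alone prepares $\psi$. Otherwise define
$$
F=(\mathbb 1-\Pi)\,(U'+U''\,iZ_1)\,\Pi\,q^\dagger,\qquad G=F-F^\dagger .
$$
Both matrices are quaternionic, and $F\chi=(\mathbb 1-\Pi)\psi$.

A Hermitian quaternionic $2\times2$ matrix is a real scalar. Hence $F^\dagger F=\sin^2\alpha\,\Pi$. It follows that $\|G\|=\sin\alpha$, $G\chi=(\mathbb 1-\Pi)\psi$ and $G^2\chi=-\sin^2\alpha\,\chi$. With $\tau=\alpha/\sin\alpha\le\pi/2$, we obtain
$$
e^{\tau G}q|\mathbf 0\rangle=\cos\alpha\,\chi+(\mathbb 1-\Pi)\psi=\psi .
$$

The matrices $U',U''$ are submatrices of $\widehat U$, and $\Pi$ is a product of $n-1$ factors that are $O(1)$-available. By Lemma 3, $G$ is therefore $(mn)^{O(1)}$-available. Lemma 4 implements $e^{\tau G}$ to error $\epsilon$ with $(mn/\epsilon)^{O(1)}$ symplectic gates, and $q$ needs three more. ∎
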